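# Agnostic Online Decision Making with Generative Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the create-to-reuse problem of Xu, Jain, Wilder and Singh, an agent serves each of $T$ requests either by paying $c$ to generate a custom action, which it keeps, or by reusing an earlier action and observing a noisy mismatch loss. Their guarantee needs i.i.d. contexts and a correctly specified quadratic loss. We remove both requirements and determine the cost of competing with an arbitrary class of $N$ policies, each of which builds its own library. We assume that the loss is an unknown metric, or squared Euclidean distance, between actions, and that feedback is bounded. On every request sequence, and against every policy with $K$ creations and mismatch loss $L$, our algorithm has expected cost
$$(2+\varepsilon)L+O_\varepsilon\Big(cK\ln\big(4+\tfrac{T}{cK}\big)+K\ln N\Big).$$
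All three terms are optimal. With any coefficient below 2, the additive term jumps to $\Omega(cKN)$, the price of building every library. If generated actions can be compared with one another, $K\ln N$ improves to $\min\{K,c\}\ln N$, which is optimal up to a factor logarithmic in $c$. For i.i.d. contexts and any well-specified loss model, we also give an efficient reduction to online regression.

## 1 Introduction

A general theory of contextual bandits starts from the fact that one can compete with any $N$ policies at a cost logarithmic in $N$, whether or not any of them describes the world correctly (Auer et al., 2002). This relies on all policies sharing one action set. Xu et al. (2025) introduced a setting where the agent builds its action set, paying a generator for custom actions and reusing them later. They identified a three-way tradeoff between exploitation, exploration and creation, and analyzed it for i.i.d. contexts and a quadratic loss. They also asked for guarantees covering richer models such as neural networks. Two examples show what such a theory must handle.

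**Example 1.1 (Choosing a caching rule).** A health service keeps a library of vetted answers. It commissions a new answer when a question is far from all stored questions in some embedding. Each choice of embedding and threshold leads to a different library, and none predicts answer quality exactly. The service wants to approach the best choice without paying for all of the libraries.

**Example 1.2 (Neural routers).** A network assigns users to segments, and each segment should share one advertisement. With $P$ parameters of fixed precision there are $N=e^{O(P)}$ networks, so only a logarithmic dependence on $N$ is useful.

**Problem Formulation (preview).** The learner can simulate $N$ policies, each of which says when to create and what to reuse. It owns only the actions it pays for, and it can generate an action only for the current request. By the time a policy has proved itself, the chance to create that policy's actions has passed. We ask how well the learner can compete with a library that it can never own.

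**Summary of Contributions.**

1. **An agnostic guarantee.** Against a policy with $K$ creations and mismatch loss $L$, the learner pays $(2+\varepsilon)L$ for exploitation, $O_\varepsilon(cK\ln(4+T/(cK)))$ for creation, and $O_\varepsilon(K\ln N)$ for exploration. The requests are adversarial, and neither $K$ nor $L$ is known (Theorem 5.3).
2. **Matching lower bounds and a sharp threshold.** None of the three terms can be improved. The dependence on $N$ is logarithmic for every coefficient above 2 and at least linear for every coefficient below 2 (Theorem 5.4).
3. **Creation as exploration.** If generated actions can be compared, the exploration term falls to $\min\{K,c\}\ln N$. It then stops growing with the library.
4. **An efficient reduction.** For i.i.d. contexts, any online regression oracle with regret $R$ yields a constant competitive ratio against the offline optimum at creation price $c+R+\ln T$ (Theorem 5.6).

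**Technical Novelty.** We replace each action of a policy by random samples from the requests that the action would have served. All policies share the samples, which are collected at geometrically decreasing rates. A potential argument shows that the replacement loses a factor of $2+\varepsilon$, even though the rates are chosen adaptively. A policy whose samples are missing is scored optimistically but pays a fee. The average fee covers all sampling costs, while a paging argument bounds the fee of any policy with a small library.

**Paper Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithms and Section 5 states their guarantees. The appendix contains complete proofs.

## 2 Related Works

**Generative Action Sets.** For quadratic losses in dimension $d_x$, Xu et al. (2025) bound the cost by 60 times the offline optimum plus $\tilde O(d_x\sqrt T)$. Xu, Wilder and Singh (2026) find the optimal policy in a known-parameter model with unreliable generation and separate task types. Semantic caching (Liu et al., 2025; Atalar et al., 2026) and classification with a costly expert (Réveillard et al., 2026) have been studied under stochastic queries and a given embedding. These works do not compete with a general class of library-building policies.

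**Online Facility Location.** Meyerson (2001) proved a constant ratio in random order, and Fotakis (2008) showed that the adversarial ratio is $\Theta(\log T/\log\log T)$. The closest results to ours combine several predictions or algorithms (Almanza et al., 2021; Fotakis et al., 2021; Anand et al., 2022). In particular, Anand et al. obtain a fractional solution with ratio $O(\log N)$ against $N$ predictors. There the metric is known and facilities can be opened away from the current request, so an algorithm can catch up with a good predictor. Our learner has neither ability. Two of our lower bounds adapt the converging requests of Fotakis and the hidden-center idea behind the lower bound of 2 of Kaplan et al. (2023).

**Bandits with Expert Advice.** Our weights follow Exp4 (Auer et al., 2002). Discarding unlikely arms to get small-loss bounds is due to Allenberg et al. (2006); see also Agarwal et al. (2017). Our probes resemble label-efficient prediction (Cesa-Bianchi et al., 2005). For fixed action sets, lower bounds involving $K\ln N$ appear in Agarwal et al. (2012) and Long (2020). Algorithm 2 combines the exploration rule of Foster and Krishnamurthy (2021) with Meyerson's creation rule.

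**Sampling and Paging.** We borrow random replacement from reservoir sampling (Vitter, 1985). We also use flush-when-full paging (Karlin et al., 1988) with extra capacity (Sleator and Tarjan, 1985).

## 3 Problem Setup

Let $\mathcal Y$ be a set of actions, $d:\mathcal Y\times\mathcal Y\to[0,1]$ a mismatch loss, and $c\ge1$ the creation cost. Before play, an adversary fixes contexts $x_1,\dots,x_T$ and their custom actions $y_1,\dots,y_T$. No relation between $x_t$ and $y_t$ is assumed. We identify a created action with its round and write $d_t(s)=d(y_t,y_s)$.

> The library starts as $S_1=\emptyset$. In round $t=1,\dots,T$, the learner sees $x_t$ and does one of the following.
>
> 1. **Create.** It pays $c$, and $S_{t+1}=S_t\cup\{t\}$.
> 2. **Reuse** some $s_t\in S_t$. It pays $d_t(s_t)$ and observes $\ell_t\in[0,1]$ with conditional mean $d_t(s_t)$. The library is unchanged.

Let $ALG$ be the total payment. The learner knows $c$ and $T$, but not $d$. In the **opaque** model, which is that of Xu et al. (2025), a creation reveals nothing. In the **visible** model, the learner also knows the loss between any two actions that it has created.

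**Assumption 3.1 (Geometry of actions).** One of the following holds, and the learner need not know which.

- **(M)** $d$ is a pseudometric.
- **(H)** $d(y,y')=\|\phi(y)-\phi(y')\|^2$ for some map $\phi$ into a Hilbert space.

In both cases $\sqrt d$ is a pseudometric. Hence, for $0<\theta<1$,
$$d(y,y')\le \frac{d(y,z)}{1-\theta}+\frac{d(z,y')}{\theta}.\tag{1}$$

**Why this assumption?** Up to scaling, (H) contains the quadratic model of Xu et al. It also contains the loss in their experiments, one minus the cosine similarity of two answers, which their theorem does not cover. Some assumption is necessary, by Theorem 5.4(d).

**Policies.** A policy sees the contexts but no feedback. In round $t$ it outputs $h(t)=t$ if it creates, and otherwise the earlier round $h(t)$ whose action it reuses. The learner sees $h_1(t),\dots,h_N(t)$ before acting. Policy $i$ makes $K_i$ creations and has mismatch loss $L_i=\sum_t d(y_t,y_{h_i(t)})$. Randomized policies are handled by conditioning on their coins.

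Our upper bound treats $h_i(t)$ only as a *label*. It therefore holds for any online labeling, such as a router. In that case $K_i$ counts the labels used, and $L_i=\sum_t d(y_t,z_{h_i(t)})$ for any actions $z_\lambda$ assigned to the labels in hindsight.

**Goal of Algorithm Design.** We want $\mathbb E[ALG]\le\beta L_i+{}$an additive term, for all $i$ at once, with both $\beta$ and the additive term as small as possible.

## 4 Algorithm

### 4.1 Arbitrary Policies

Fix $\varepsilon$ such that $a=1/\varepsilon$ is an integer and $a\ge28$. For a capacity $M$, let $G(M)=2M$ in the opaque model and $G(M)=\min\{2M,5c/\varepsilon^3\}$ in the visible model. Define
$$B(M)=4cM\ln\Big(4+\frac T{cM}\Big)+\frac{8G(M)\ln N}{\varepsilon}.$$
Let $M_1=12/\varepsilon^3$, and let $M_{e+1}$ be the least integer with $B(M_{e+1})\ge2B(M_e)$.

A *shelf* is a list of created rounds, each tagged with a *slot* in $[a]$. Many rounds may carry the same tag.

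> **Algorithm 1: Shared Shelves**
>
> Create in round 1, then run epochs $e=1,2,\dots$. Epoch $e$ uses $M=M_e$ and $G=G(M)$. It ends once its observed cost ($c$ per creation, $\ell_t$ per reuse) reaches $B(M)/\varepsilon$.
>
> Let $p_j=2^{-j}/(4c)$, and let $J$ be the least $j\ge0$ with $p_j\le M/T$. The epoch starts with empty shelves $0,\dots,J$ and the uniform distribution $w$ on $[N]$. In each round $t$:
>
> 1. **Recommend.** For each shelf $j$ and slot $r$, policy $i$ recommends the latest entry $s$ in that slot with $h_i(s)=h_i(t)$. If there is none, the slot is *vacant* for $i$. Let $\xi_{i,j}$ put mass $1/a$ on each recommendation. Let $v_{i,j}$ be the fraction of vacant slots.
> 2. **Choose a level.** Let $k$ be the least $j$ with $\sum_iw_iv_{i,j}>\varepsilon$, or $J+1$ if there is none. Set $\theta_{k-1}=1$ if $k\ge1$, and $\theta_k=\varepsilon$ if $k\le J$. All other $\theta_j$ are 0.
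> 3. **Stock.** Each shelf $j$ independently requests the current action with probability $\theta_jp_j$. If any does, create once and add $t$ to each requesting shelf in a uniformly random slot.
> 4. **Serve.** If $k=0$, set all $\hat\ell_i=0$ and, unless creating, reuse round 1. If $k\ge1$, run the routine below on $Q=\sum_iw_i\xi_{i,k-1}$, and set $\hat\ell_i=\sum_s\xi_{i,k-1}(s)\hat d(s)$.
> 5. **Update.** Charge the fee $f_i=8cp_kv_{i,k}/\varepsilon$ if $k\le J$, and $f_i=0$ otherwise. Multiply $w_i$ by $e^{-\eta(\hat\ell_i+f_i)}$, where $\eta=\varepsilon/(8G)$, and normalize. Empty any shelf that has $M$ entries.

The serving routine chooses a set $H$ in the support of $Q$ and a probe probability $q$. It draws an independent $Z\sim\mathrm{Ber}(q)$ and creates if $Z=1$. If the round has no creation of either kind, it reuses $s_t\sim Q(\cdot\mid H)$. Let $\rho$ be the overall probability of creating in the round, and let $\mu=\sum_sQ(s\mid H)d_t(s)$. There are two modes.

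**(i) Bandit mode, used when $G=2M$.** Take $H=\{s:Q(s)\ge\varepsilon/M\}$ and $q=0$. Set $\hat d(s)=0$ outside $H$, and on $H$ set
$$\hat d(s)=\frac{\mathbf 1\{s\text{ is reused}\}\,\ell_t}{(1-\rho)\,Q(s\mid H)}.$$

**(ii) Probe mode, used otherwise.** Among the balls $\{s:d(y_s,y_{s^\circ})\le\sigma\}$ centered in the support of $Q$ and having $Q$-mass at least $1-2\varepsilon$, let $H$ have the least radius $\sigma$. Set $q=\varepsilon^2\sigma/c$, $\tau=4\sigma/\varepsilon$ and $b(s)=(1-\varepsilon)\mathbf 1\{s\in H\}$. Then
$$\hat d(s)=b(s)\frac{\mathbf 1\{\text{reuse}\}\,\ell_t}{1-\rho}+\frac Zq\min\{d_t(s)-b(s)\mu,\ \tau\}.$$
The second term is 0 if $\sigma=0$. This mode occurs only in the visible model, where a probe reveals every $d_t(s)$ and hence $\mu$. Probes are affordable because recommendations that are far apart cannot all be good.

**Computational Complexity.** With a hash table for each policy, a round takes $O(aN\log T)$ amortized time, besides simulating the policies. Probe mode adds $O(M^2\log M)$ time to find the ball. As with Exp4, the time is linear in $N$.

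### 4.2 Regression Oracles

With a correct model of the loss, enumeration is unnecessary. Suppose an online regression oracle with regret $R$ predicts $\bar d_t(s)\in[0,1]$ from the pair $(x_t,x_s)$. Let $R'=2R+8\ln T+1$ and $\Lambda=c+4R'$.

> **Algorithm 2: Creation with a Surcharge**
>
> Create in round 1. In round $t\ge2$, let $b_t=\min_{s\in S_t}\bar d_t(s)$, attained at $s^\circ$.
>
> 1. Create with probability $b_t/(2\Lambda)$.
> 2. Otherwise reuse each $s\ne s^\circ$ with probability $\frac{1}{2|S_t|}\cdot\frac{b_t}{\bar d_t(s)}$, where $0/0=1$, and reuse $s^\circ$ with the remaining probability. Give the oracle the example $(x_t,x_{s_t})$ with a label drawn from $\mathrm{Ber}(\ell_t)$.

A round needs one prediction per library entry and at most one update.

## 5 Theoretical Analysis

### 5.1 Definitions and Assumptions

**Definition 5.1 (Minimax $\beta$-regret).** Given $K,N,c,T$, let
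$$REG_\beta=\inf_{\text{learners}}\ \sup\ \big(\mathbb E[ALG]-\beta L_i\big).$$
The supremum is over instances satisfying Assumption 3.1, classes of $N$ policies, and indices $i$ with $K_i\le K$.

The next assumption is used only for Algorithm 2.

**Assumption 5.2 (Well-specified model).** The contexts are i.i.d., and $y_t=\mathcal A(x_t)$ for a fixed map $\mathcal A$. On every sequence of at most $T$ examples, the oracle's cumulative logarithmic loss exceeds that of $(x,x')\mapsto d(\mathcal A(x),\mathcal A(x'))$ by at most $R$.

### 5.2 Regret Bounds

**Theorem 5.3 (Upper bound).** *Let $\kappa_i=K_i$ in the opaque model and $\kappa_i=\min\{K_i,c\}$ in the visible model. Under Assumption 3.1, Algorithm 1 satisfies, for every $i\in[N]$,*
$$\mathbb E[ALG]\le(2+60\varepsilon)L_i+O\Big(\varepsilon^{-4}\,cK_i\ln\Big(4+\frac T{cK_i}\Big)+\varepsilon^{-5}\,\kappa_i\ln N\Big).$$

*Proof Sketch.* The proof has four steps.

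1. (Lemma A.1) The recommendations of policy $i$ have total loss at most $(2+O(\varepsilon))L_i$.
2. (Lemma A.2) The estimates are optimistic for each policy, while their average covers the cost of serving and probing.
3. (Lemma A.3) Once $M\ge12K_i/\varepsilon^3$, the average fee exceeds the fee of policy $i$ by enough to cover stocking, up to $O(cM(J+1))$.
4. (Appendix A.4) The epochs reach such a capacity at a geometrically summable cost.

**Theorem 5.4 (Lower bounds).** *Let $K\ge2$. Parts (a), (b) and (d) hold in both feedback models. Parts (a)–(c) use losses that satisfy both (M) and (H).*

- **(a) Exploitation.** *If $1\le\beta<2$ and $T\ge18cKN/(2-\beta)$, then $REG_\beta\ge(2-\beta)cKN/8$.*
- **(b) Creation.** *If $\beta\ge2$ and $T\ge cK$, then $REG_\beta=\Omega_\beta\big(cK\min\{N,\ln(4+\frac T{cK})\}\big)$.*
- **(c) Exploration.** *Let $T\ge K\ln N$ and $N\ge\max\{K^5,N_0\}$, where $N_0$ is an absolute constant. For every $\beta$, $REG_\beta=\Omega(K\ln N)$ in the opaque model, and $REG_\beta=\Omega(\min\{K,c/\log_2(2c)\}\ln N)$ in the visible model. The hard instances have i.i.d. contexts and a policy with zero loss.*
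- **(d) Geometry.** *Without Assumption 3.1, $REG_\beta\ge cKN/4$ for every $\beta\ge1$ and all sufficiently large $T$.*

The proof is in Appendices A.5 and A.6. For $\beta>1$, part (a) is matched up to logarithmic factors by buying the first $K$ actions of every policy and running a small-loss bandit algorithm over the policies. Above 2, the two theorems determine the regret up to constants.

**Corollary 5.5.** *Fix $\beta>2$. Let $K\ge2$, $N\ge\max\{K^5,N_0,\ln(4+T)\}$ and $T\ge K(c+\ln N)$. In the opaque model,*
$$REG_\beta=\Theta_\beta\Big(cK\ln\Big(4+\frac T{cK}\Big)+K\ln N\Big).$$

For the last result, define the offline optimum at creation price $u$ by
$$OPT(u)=\inf_{\emptyset\ne \mathcal Z\subseteq\mathcal Y}\Big(u|\mathcal Z|+\sum_t\min_{z\in \mathcal Z}d(y_t,z)\Big),$$
where $\mathcal Z$ is finite. The benchmark $OPT_o$ of Xu et al. (2025) is $OPT(c)$.

**Theorem 5.6 (Reduction to regression).** *Under Assumptions 3.1 and 5.2, Algorithm 2 satisfies $\mathbb E[ALG]=O\big(\mathbb E[OPT(c+R+\ln T)]\big)$ in the opaque model.*

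The proof is in Appendix A.7. The Bayesian mixture over a finite class $\mathcal F$ containing the true loss has $R=\ln|\mathcal F|$. Learning then acts as a surcharge of $\ln(|\mathcal F|T)$ on each action. A surcharge of order $\ln|\mathcal F|$ is necessary, because the instance of Theorem 5.4(c) is described by one of $N$ candidate losses and has $OPT(u)\le uK$.

## 6 Discussions

**Remaining Gaps.** In the visible model, our exploration bounds differ by a factor of at most $O(\log 2c)$. They match when $K\le c/\log_2(2c)$. We have not optimized the powers of $\varepsilon$. Writing $\Gamma$ for the rate in Corollary 5.5, tuning $\varepsilon$ gives $REG_2=O(T^{5/6}\Gamma^{1/6}+\Gamma)$. The exact rate at the threshold is open.

**Scope of the Model.** Our feedback lies in $[0,1]$, as a rating or a rescaled cosine score does. Xu et al. allow additive subGaussian noise, which we do not cover. Our comparison policies do not learn from feedback, so a tunable rule must be included once for each parameter value. An algorithm that is both agnostic and oracle-efficient remains to be found.

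## 7 Conclusion

A learner can compete with exponentially many library-building policies without reproducing any of their libraries. Its cost is twice the mismatch loss, up to $\varepsilon$, plus a logarithmic number of creations and $O(\ln N)$ exploration for each action of the comparison policy. Each term is necessary, and below the factor 2 the learner must essentially pay for every library.

# Appendix

## A Proof Details

In Appendices A.1–A.4 we fix a policy $i$ with $K=K_i$ labels and corresponding actions $z_\lambda$. Write $\delta_t=d(y_t,z_{h_i(t)})$, so that $L_i=\sum_t\delta_t$.

In A.1–A.3 we also fix an epoch and condition on the history at its start. Sums run over its rounds, and $\mathbb E_t$ conditions on the history before the coins of round $t$. That history determines whether $t$ belongs to the epoch, so inequalities for $\mathbb E_t$ may be summed. We often omit the index $t$.

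### A.1 The Loss of the Recommendations

Let $D_j=\sum_s\xi_{i,j}(s)d_t(s)$ and $\gamma=2(1+\varepsilon)/(1-\varepsilon)$.

**Lemma A.1.** $\mathbb E\sum_{t:k\ge1}D_{k-1}\le\gamma\,\mathbb E\sum_t\delta_t$.

*Proof.* For a shelf $j$ and label $\lambda$, call the latest entry with label $\lambda$ in slot $r$ the *occupant* of $r$. We define a potential $\Psi_{j,\lambda}\ge0$ that vanishes when there are no occupants. For $\lambda=h_i(t)$, let $\Delta_j$ be its expected change if $t$ is added to shelf $j$ in a uniformly random slot. We claim that
$$D_j+\Delta_j\le\frac{2\delta_t}{1-\varepsilon}.\tag{2}$$

In case (M), let $\Psi_{j,\lambda}$ be the sum of $\delta_s$ over the occupants $s$, and let $\bar\delta=\Psi_{j,\lambda}/a$. Then $\Delta_j=\delta_t-\bar\delta$. The triangle inequality gives $D_j\le\delta_t+\bar\delta$, and (2) follows.

In case (H), let $u_r=\phi(y_s)-\phi(z_\lambda)$ if $s$ occupies slot $r$, and $u_r=0$ if the slot is vacant. Define
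$$\Psi_{j,\lambda}=\frac1{a-1}\Big(a\sum_r\|u_r\|^2+\Big\|\sum_ru_r\Big\|^2\Big).$$
Put $u=\phi(y_t)-\phi(z_\lambda)$, $\bar u=\frac1a\sum_ru_r$ and $\bar\delta=\frac1a\sum_r\|u_r\|^2$. Then
$$D_j\le D':=\frac1a\sum_r\|u-u_r\|^2=\delta_t-2\langle u,\bar u\rangle+\bar\delta.$$
Replacing a uniformly random $u_r$ by $u$ gives
$$(a-1)\Delta_j=a(\delta_t-\bar\delta)+2a\langle\bar u,u-\bar u\rangle+D'=2a\delta_t-(a-1)D'-2a\|\bar u\|^2.$$
Since $a/(a-1)=1/(1-\varepsilon)$, this proves (2).

Now let $\Phi=\sum_{j,\lambda}\Psi_{j,\lambda}/p_j$. Emptying a shelf cannot increase $\Phi$. Since $\sum_j\theta_j\le1+\varepsilon$, the conditional expected change of $\Phi$ in round $t$ is at most
$$\sum_j\theta_j\Delta_j\le\gamma\delta_t-\mathbf 1\{k\ge1\}D_{k-1}.$$
Sum over the epoch, noting that $\Phi$ starts at 0 and stays nonnegative. ∎

### A.2 The Estimates

**Lemma A.2.** *Consider a round with $k\ge1$, and let $V=\mathbb E_t\langle w,\hat\ell\rangle$. Then $\|\hat\ell\|_\infty\le G$, and*
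$$\mathbb E_t\hat\ell_i\le D_{k-1},\qquad V\ge(1-8\varepsilon)(\mu+cq),\qquad \mathbb E_t\langle w,|\hat\ell|\rangle\le4V.$$

*Proof.* By the choice of $k$, the measure $Q$ has mass at least $1-\varepsilon$. Its support has fewer than $M$ elements. Also $\rho\le(1+\varepsilon)/4+\varepsilon^2\le1/2$ and $V=\sum_sQ(s)\,\mathbb E_t\hat d(s)$.

*Bandit mode.* We have $Q(H)\ge1-2\varepsilon$ and $\mathbb E_t\hat d(s)=d_t(s)\mathbf 1\{s\in H\}$. Hence $\mathbb E_t\hat\ell_i\le D_{k-1}$ and $V=Q(H)\mu$. At most one $\hat d(s)$ is nonzero, and it lies in $[0,2M/\varepsilon]$. Every policy gives it mass at most $\varepsilon$, so all coordinates of $\hat\ell$ lie in $[0,2M]$. The claims follow.

*Probe mode.* By (1) with $\theta=1/2$, any $s,s'\in H$ satisfy $d(y_s,y_{s'})\le4\sigma$. By (1) with $\theta=\varepsilon$, it follows that $(1-\varepsilon)d_t(s')\le d_t(s)+\tau$. Averaging over either variable gives, for $s\in H$,
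$$(1-\varepsilon)\mu\le d_t(s)+\tau,\qquad(1-\varepsilon)d_t(s)\le\mu+\tau.\tag{3}$$
The minimum in the definition of $\hat d(s)$ therefore lies in $[-\tau,\tau]$ for every $s$. Hence $|\hat d(s)|\le2+4c/\varepsilon^3\le G$. Moreover, also when $\sigma=0$,
$$\mathbb E_t\hat d(s)=\min\{d_t(s),\ b(s)\mu+\tau\}.\tag{4}$$
This gives $\mathbb E_t\hat\ell_i\le D_{k-1}$. By (3), the right side of (4) is at least $(1-\varepsilon)^2d_t(s)$ on $H$. Thus $V\ge(1-4\varepsilon)\mu$.

Next let $U=\{s\in\operatorname{supp}Q:d_t(s)<\sigma/4\}$. By (1), its pairwise losses are below $\sigma$, so the minimality of $\sigma$ gives $Q(U)<1-2\varepsilon$. The complement of $U$ has mass at least $\varepsilon$, and (4) is at least $\sigma/4$ there. Therefore $V\ge\varepsilon\sigma/4$, which means $cq\le4\varepsilon V$. Consequently,
$$\mu+cq\le\frac V{1-4\varepsilon}+4\varepsilon V\le\frac V{1-8\varepsilon}.$$

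Finally,
$$\mathbb E_t|\hat d(s)|\le b(s)\mu+|\mathbb E_t\hat d(s)-b(s)\mu|\le\mathbb E_t\hat d(s)+2\mu.$$
Hence $\mathbb E_t\langle w,|\hat\ell|\rangle\le V+2\mu\le4V$. ∎

### A.3 One Epoch

**Lemma A.3.** *If $M\ge12K/\varepsilon^3$, the cost $C$ of the epoch satisfies*
$$(1-9\varepsilon)\,\mathbb E[C]\le\gamma\,\mathbb E\sum_t\delta_t+B(M).$$

*Proof.* Let $A=\mathbb E\sum_{t:k\ge1}(\mu+cq)$ and $F=\mathbb E\sum_{t:k\le J}cp_k$.

*The learner's cost.* The quantity $A$ covers reuse and probes in rounds with $k\ge1$. The remaining expected cost of a round is at most:

- $\varepsilon cp_0+1\le5cp_0$ if $k=0$;
- $c(p_{k-1}+\varepsilon p_k)\le3cp_k$ if $1\le k\le J$;
- $cp_J\le cM/T$ if $k=J+1$.

Let $Y$ be the total number of shelf insertions. The same three cases bound $Y$, and we obtain
$$\mathbb E[C]\le A+5F+cM,\qquad\mathbb E[Y]\le3F/c+M.\tag{5}$$

*The fee of policy $i$.* Call an insertion a *fill* if its slot was vacant for $i$. In a round with $k\le J$, shelf $k$ receives a fill with probability $\varepsilon p_kv_{i,k}=\varepsilon^2f_i/(8c)$.

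Split the life of each shelf into periods at the times when it is emptied. There are at most $J+1+Y/M$ periods over all shelves. In one period, each pair of a label and a slot is filled at most once, so there are at most $K/\varepsilon$ fills. Using (5) and $K/\varepsilon^3\le M/12$,
$$\mathbb E\sum_tf_i\le\frac{8cK}{\varepsilon^3}\Big(J+1+\frac{\mathbb E[Y]}M\Big)\le\frac23cM(J+2)+2F.\tag{6}$$

*Exponential weights.* Let $g=\hat\ell+f$. All fees are at most $2/\varepsilon\le G$, so $\eta\|g\|_\infty\le\varepsilon/4$. The standard potential argument, with $e^{-x}\le1-x+x^2$ for $|x|\le1$, gives
$$\sum_t\langle w,g\rangle\le\sum_tg_i+\frac{\ln N}\eta+\frac\varepsilon4\sum_t\langle w,|g|\rangle.$$
Fees are nonnegative, so Lemma A.2 gives $\mathbb E_t\langle w,|g|\rangle\le4\,\mathbb E_t\langle w,g\rangle$. Hence
$$(1-\varepsilon)\,\mathbb E\sum_t\langle w,g\rangle\le\mathbb E\sum_tg_i+\frac{8G\ln N}\varepsilon.$$

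By the choice of $k$, we have $\langle w,f\rangle\ge8cp_k$ whenever $k\le J$. With Lemma A.2, the left side is thus at least $(1-9\varepsilon)A+7F$. Bounding the right side by Lemmas A.1 and A.2 and by (6), we get
$$(1-9\varepsilon)A+5F\le\gamma\,\mathbb E\sum_t\delta_t+\frac23cM(J+2)+\frac{8G\ln N}\varepsilon.$$
The definition of $J$ gives $J\le\log_2(4+\frac T{cM})$, so $J+3\le4\ln(4+\frac T{cM})$. Combining with (5) proves the lemma. ∎

### A.4 Proof of Theorem 5.3

The function $B$ is increasing and unbounded, and $B(\lambda M)\le\lambda B(M)$ for $\lambda\ge1$. Hence $2B(M_e)\le B(M_{e+1})\le4B(M_e)$. The observed cost and the true cost of any epoch have the same expectation. Let $M^*=12K/\varepsilon^3$.

Epoch $e$ has observed cost at most $B(M_e)/\varepsilon+c\le2B(M_e)/\varepsilon$. The epochs with $M_e<M^*$ therefore cost at most $4B(M^*)/\varepsilon$ in expectation.

Epoch $e+1$ starts only after epoch $e$ has observed a cost of $B(M_e)/\varepsilon$. Therefore
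$$\mathbb E\sum_{e\text{ started}}B(M_e)\le B(M_1)+4\varepsilon\,\mathbb E[ALG].$$
Apply Lemma A.3 to the epochs with $M_e\ge M^*$, and add the earlier epochs and round 1. Since $c+B(M_1)\le B(M^*)/\varepsilon$,
$$(1-13\varepsilon)\,\mathbb E[ALG]\le\gamma L_i+5B(M^*)/\varepsilon.$$
For $\varepsilon\le1/28$, we have $\gamma/(1-13\varepsilon)\le2(1+\varepsilon)/(1-14\varepsilon)\le2+60\varepsilon$. Thus $\mathbb E[ALG]\le(2+60\varepsilon)L_i+10B(M^*)/\varepsilon$. Substituting $M^*$ completes the proof. ∎

### A.5 Proof of Theorem 5.4(a), (b) and (d)

We use tree metrics. These also satisfy (H): map a vertex to $\sum_e\sqrt{\operatorname{length}(e)}\,\mathbf e_e$, where $e$ ranges over its path to the root and the $\mathbf e_e$ are orthonormal.

**Common construction.** Let $K'=K-1$. Fix $n\le N$ and $\lambda\le1/2$, and draw $I$ uniformly from $[n]$. Contexts are round numbers, and feedback is noiseless.

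The sequence opens with $1+K'n$ distinct leaves of a star, at mutual distance $\lambda$. Name the last $K'n$ of them $z_{g,i}$, for $g\in[K']$ and $i\in[n]$. Next come $K'$ blocks. Block $g$ consists of new leaves attached to $z_{g,I}$ by edges of length at most $\lambda/2$. All remaining rounds repeat $y_1$.

Policy $i\le n$ creates $y_1,z_{1,i},\dots,z_{K',i}$. It serves block $g$ with $z_{g,i}$ and everything else with $y_1$. Any further policies copy policy 1. Each policy makes $K$ creations and loses at most $K'n\lambda$ in the opening.

The opening reveals nothing about $I$, even in the visible model. So if the learner creates $z_{g,I}$ with probability $q_g$, it makes $nq_g$ creations among $z_{g,1},\dots,z_{g,n}$ in expectation. Suppose that block $g$ always costs at least $cn$ to a learner that lacks $z_{g,I}$. Then
$$\mathbb E[ALG]\ge\sum_g\big(cnq_g+cn(1-q_g)\big)=cK'n.\tag{7}$$

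**Part (a).** Take $n=N$ and $\lambda=(2-\beta)/16$. Each block has $\lceil cN/\lambda\rceil$ distinct leaves with edges of length $\lambda/2$. The sequence fits in $18cKN/(2-\beta)$ rounds.

Without $z_{g,I}$, every round of block $g$ costs at least $\lambda$, so (7) applies. Also $L_I\le cK'N(1/2+2\lambda)$. Hence
$$\mathbb E[ALG]-\beta L_I\ge cK'N(1-\beta/2-4\lambda)\ge(2-\beta)cKN/8.$$

**Part (d).** Use the same sequence with $\lambda=1/(2\beta)$, but redefine the loss between $z_{g,I}$ and each leaf of block $g$ to be 0. Then (7) still holds, and $\beta L_I\le K'N/2$. The difference is at least $cKN/4$.

**Part (b).** Let $b=6\beta$, $\lambda=1/b$ and $n=\min\{N,\lfloor\log_b\frac T{cK}\rfloor-1\}$. Suppose that $n\ge1$. Each block has $n$ phases. Phase $j$ repeats one leaf, with an edge of length $b^{-j-1}$, for $\lceil cb^j\rceil$ rounds. The opening and the blocks take at most $5cKb^n\le T$ rounds.

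Apart from $z_{g,I}$, every action that appears before phase $j$ is at distance at least $b^{-j}$ from that phase's leaf. A learner without $z_{g,I}$ therefore pays at least $c$ in each phase, whether or not it creates. So (7) applies. Also $L_I\le K'n/b+2cK'n/b\le3cK'n/b$, which gives $REG_\beta\ge cK'n/2$.

For any $T\ge cK$, we also have $REG_\beta\ge cK/2$. To see this, request each of $K$ actions at mutual distance 1 at least $\lfloor c\rfloor$ times, and include the policy that creates each on its first appearance. The two bounds together prove (b). ∎

### A.6 Proof of Theorem 5.4(c)

Let $\kappa=K$ in the opaque model. In the visible model, let $\kappa=\max\{2,\lfloor\min\{K,c/\log_2(2c)\}\rfloor\}$, so that $\kappa\log_2\kappa\le2c$.

Draw the $x_t$ independently and uniformly from $[\kappa]^N$, and draw $I$ uniformly from $[N]$. Set $y_t=x_t(I)$ and $d(y,y')=\frac12\mathbf 1\{y\ne y'\}$, with Bernoulli feedback. Policy $i$ creates when coordinate $i$ takes a new value, and otherwise reuses the matching round. Thus $K_I\le\kappa$ and $L_I=0$. In the visible model, we help the learner by revealing $y_t$ whenever it creates.

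Let $n=\lfloor\kappa\log_2N/24\rfloor$, and suppose for contradiction that $\mathbb E[ALG]\le n/16$. Call round $t$ a *hit for $i$* if the learner reuses some $s$ with $x_s(i)=x_t(i)$.

Let $\mathbb P_0$ be the law under which all feedback bits and revealed actions are independent and uniform. Let $W_i$ be the likelihood ratio of the history given $I=i$, relative to $\mathbb P_0$. It has mean 1 under $\mathbb P_0$. A hit for $i$ multiplies it by $2\cdot\mathbf 1\{\ell_t=0\}$, and a visible creation multiplies it by $\kappa\cdot\mathbf 1\{y_t=x_t(i)\}$. Nothing else changes it.

Call round $t$ *early* if $W_I\le\sqrt N$ at its start. At that time let $\omega_i=W_i\mathbf 1\{W_i\le\sqrt N\}/N$. Then $\mathbb E_0\|\omega\|_1\le1$ and $\mathbb E_0\|\omega\|_2^2\le N^{-1/2}$. A change of measure gives
$$\Pr[t\text{ is early and a hit for }I]\le\mathbb E_0\max_{s<t}\sum_i\omega_i\mathbf 1\{x_t(i)=x_s(i)\}.$$
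Given the past, each sum has mean $\|\omega\|_1/\kappa$. By Hoeffding's lemma, it is subGaussian with variance proxy $\|\omega\|_2^2/4$. For $2\le t\le n$, the maximal inequality therefore bounds the right side by
$$\frac1\kappa+N^{-1/4}\sqrt{\frac{\ln n}2}\le\frac5{4\kappa},$$
using $N\ge\max\{\kappa^5,N_0\}$. Round 1 is never a hit.

Let $X$ count the early hits for $I$ in the first $n$ rounds, plus $\log_2\kappa$ for each creation in the visible model. Then
$$\mathbb E[X]\le\frac{5n}{4\kappa}+\frac2\kappa\,\mathbb E[ALG]\le\frac{3n}{2\kappa}.$$
If some round $t\le n$ is not early, looking at the first such round shows that $X>\frac12\log_2N$. By Markov's inequality, this has probability at most $1/8$.

Each of the first $n$ rounds is thus a hit for $I$ with probability at most $5/8+1/8=3/4$. Any other round costs at least $1/2$. Hence $\mathbb E[ALG]\ge n/8$, a contradiction. We conclude that $\mathbb E[ALG]>n/16=\Omega(\kappa\ln N)$. ∎

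### A.7 Proof of Theorem 5.6

Let $P_t$ be the reuse distribution, $m$ the final library size, and $D_t=\min_{s\in S_t}d_t(s)$. Define
$$e_t=\sum_sP_t(s)\Big(\sqrt{d_t(s)}-\sqrt{\bar d_t(s)}\Big)^2,\qquad \mathcal E=\sum_te_t.$$
A minimum over the empty library is taken to be 1, and $e_1=b_1=0$.

**Prediction error.** Let $X_t$ be the oracle's excess logarithmic loss in round $t$, with $X_t=0$ in creation rounds. For $u,v\in[0,1]$,
$$\sqrt{uv}+\sqrt{(1-u)(1-v)}\le1-\tfrac12(\sqrt u-\sqrt v)^2.$$
After round 1, reuse has probability at least $1/2$. So $e^{-X_t/2}$ has mean at most $1-e_t/4\le e^{-e_t/4}$, given the past and $x_t$. Since $\sum_tX_t\le R$, it follows that $\mathbb E[e^{\mathcal E/4}]\le e^{R/2}$. Hence $\Pr[\mathcal E>R'-1]\le T^{-2}$. As $\mathcal E\le T$ and $1\le m\le T$,
$$\mathbb E[\mathcal E]\le R',\qquad\mathbb E[m\mathcal E]\le R'\,\mathbb E[m].\tag{8}$$

**Reduction to $D_t$.** The inequality $u\le2v+2(\sqrt u-\sqrt v)^2$ gives, for $t\ge2$,
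$$\sum_sP_t(s)d_t(s)\le3b_t+2e_t,\qquad D_t\le2b_t+4e_t,\qquad b_t\le2D_t+4me_t.\tag{9}$$
The first bound uses $\sum_sP_t(s)\bar d_t(s)\le3b_t/2$. The second uses $P_t(s^\circ)\ge1/2$. For the third, let $s^*$ attain $D_t$ and apply the inequality with $u=\bar d_t(s^*)$ and $v=D_t$. Then multiply by $b_t/\bar d_t(s^*)\le\min\{1,2mP_t(s^*)\}$.

Let $Y=\mathbb E\sum_tb_t$, so that $\mathbb E[m]=1+Y/(2\Lambda)$. By (8), (9) and $\Lambda\ge4R'$,
$$Y\le2\,\mathbb E\sum_tD_t+4R'+Y/2.$$
Since $\mathbb E[ALG]\le c+\frac72Y+2R'$, we obtain
$$\mathbb E[ALG]=O\Big(\Lambda+\mathbb E\sum_tD_t\Big).\tag{10}$$

**Bounding $D_t$.** We adapt Meyerson's argument. Condition on the multiset of contexts, so that their order is uniformly random. Fix a set $\mathcal Z$ whose cost at price $\Lambda$ is at most $2\,OPT(\Lambda)$. Consider the $n$ requests assigned to one $z\in\mathcal Z$. Let $\delta_t=d(y_t,z)$, and let $A$ be the sum of these losses. Call the $\lceil n/2\rceil$ nearest requests *good*. Each has $\delta_t\le2A/n$. Put $r_t=\min_{s\in S_t}d(z,y_s)$.

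Let $\pi_t$ be the creation probability. By (9), and because $\pi_1=1$, we have $D_t\le4\Lambda\pi_t+4e_t$ in every round. Consider the good rounds up to and including the first good creation. The sum of $\pi_t$ over them has expectation at most 1, and (1) gives $r_t\le2D_t+2\delta_t$. After that creation, $r_t\le2A/n$. Therefore
$$\mathbb E\sum_{\text{good}}r_t\le8\Lambda+4A+8\,\mathbb E\sum_{\text{cluster}}e_t.$$

The sequence $r_t$ is nonincreasing. Its sum over the cluster is thus at most four times its sum over the first $\lceil n/4\rceil$ arrivals. Given the past, which determines $r_t$, each of those arrivals is good with probability at least $1/4$. Hence $\mathbb E\sum_{\text{cluster}}r_t\le16\,\mathbb E\sum_{\text{good}}r_t$.

Finally, $D_t\le2\delta_t+2r_t$. Summing over clusters and removing the conditioning gives
$$\mathbb E\sum_tD_t=O\big(\mathbb E[OPT(\Lambda)]+\mathbb E[\mathcal E]\big).$$
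Combine this with (8), (10) and $R'\le\Lambda\le OPT(\Lambda)=O(OPT(c+R+\ln T))$. ∎
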